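# The Dirichlet Posterior and the Bayesian Bootstrap: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Hjort (1991) proved that the posterior of a Dirichlet process and its Bayesian bootstrap approximation have the same Brownian bridge limit, even when the prior sample size varies with the number of observations. This note gives one short proof of both limits. On the uniform scale, both processes put exchangeable masses on cells of equal length. Exchangeable increments with sum zero give a martingale, and Doob's inequality then leads from finitely many cells to the whole path. The proof uses no tightness criterion, no functional limit theorem, and no moments of the two processes beyond the second. Atoms and non-integer prior sample sizes are allowed.

**1. Introduction and summary.** Suppose $X_1,X_2,\ldots$ are drawn independently from a distribution function (c.d.f.) $F_{\rm true}$ on the real line, and write $F_n$ for the empirical c.d.f. of the first $n$. With $\|\cdot\|$ the supremum norm, let $\Omega_0$ be the set of data sequences for which $\|F_n-F_{\rm true}\|\to0$. It has probability one.

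Give the unknown c.d.f. $F$ the Dirichlet process prior ${\rm Dir}(aF_0)$ of Ferguson (1973). The posterior is ${\rm Dir}(kF_{n,B})$, where

$$k=n+a,\qquad F_{n,B}=\frac{aF_0+nF_n}{n+a}.\tag{1.1}$$

These formulae also make sense for $a=0$, which we allow. The Bayesian bootstrap (BB) of Hjort (1991) imitates the posterior by drawing $X_1^*,X_2^*,\ldots$ independently from $F_{n,B}$ and forming

$$F^*_{BB}(t)=\frac1k\Bigl[\sum_{i=1}^m I\{X_i^*\le t\}+\beta I\{X^*_{m+1}\le t\}\Bigr],\qquad m=\lfloor k\rfloor,\quad\beta=k-m.\tag{1.2}$$

The main theorem of that paper, in its Section 3B, concerns the two processes

$$(k+1)^{1/2}(F-F_{n,B})\qquad\text{and}\qquad k^{1/2}(F^*_{BB}-F_{n,B}),\tag{1.3}$$

conditionally on the data. If $a$ varies with $n$ and $F_{n,B}$ has a limit $F_\infty$, then along $\Omega_0$ both converge in law to $W_0\circ F_\infty$, where $W_0$ is a Brownian bridge.

We prove this theorem in full. Its difficult part is controlling the paths between finitely many points, and symmetry does this for both processes at once. Section 2 moves the problem to the unit interval and discusses earlier proofs. Section 3 treats finitely many cells, then the unit interval, and then the real line. Section 4 records two by-products.

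**2. The uniform scale.** This section removes the data and the prior guess from the problem and lists the tools to be used.

*2A. Two processes on the unit interval.* Let $Q_k$ be the c.d.f. of a Dirichlet process on $[0,1]$ whose parameter is $k$ times the uniform distribution. Let $Q_k^*$ be given by (1.2), with independent uniform variables $U_i$ in place of the $X_i^*$. Put

$$Z_k(u)=(k+1)^{1/2}\{Q_k(u)-u\},\qquad Z_k^*(u)=k^{1/2}\{Q^*_k(u)-u\}.\tag{2.1}$$

Both processes vanish at $0$ and $1$.

Take any c.d.f. $H$. The increment of $Q_k\circ H$ over $(s,t]$ is the $Q_k$-mass of an interval of length $H(t)-H(s)$, and disjoint intervals correspond to disjoint intervals. Hence $Q_k\circ H$ is ${\rm Dir}(kH)$. Also, $U_i\le H(t)$ is equivalent to $H^{-1}(U_i)\le t$, so $Q_k^*\circ H$ is (1.2) for a sample from $H$. Given the data, the processes (1.3) therefore have the laws of

$$Z_k\circ F_{n,B}\qquad\text{and}\qquad Z_k^*\circ F_{n,B}.\tag{2.2}$$

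*2B. Tools.* Paths lie in $D[0,1]$ or $D[-\infty,\infty]$, the spaces of right continuous functions with left limits. These carry the $\sigma$-field generated by the coordinates, which is the Borel $\sigma$-field of the Skorokhod topology. Compare the laws of two processes by

$$\rho(X,Y)=\sup_f|{\rm E}f(X)-{\rm E}f(Y)|,$$

where $f$ ranges over the measurable functions with $|f(x)-f(y)|\le\min(1,\|x-y\|)$. The definition gives the triangle inequality and the bounds

$$\rho(X,Y)\le{\rm E}\min(1,\|X-Y\|),\qquad \rho(X\circ H,Y\circ H)\le\rho(X,Y).\tag{2.3}$$

The first applies to processes on a common probability space. The second holds because composition with a c.d.f. $H$ cannot increase a supremum.

The Skorokhod distance is at most the supremum distance, so every bounded Skorokhod-Lipschitz function is a multiple of such an $f$. Thus $\rho(Y_n,Y)\to0$ implies convergence in law.

Besides the ordinary central limit theorem, we use three textbook facts.

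- *Doob's inequality.* A nonnegative submartingale $T_0,\ldots,T_l$ obeys $\Pr\{\max_jT_j>\varepsilon\}\le{\rm E}\,T_l/\varepsilon$.
- If real variables converge in law and have bounded second moments, their means converge to the mean of the limit (Billingsley, 1968, Theorem 5.4).
- For random vectors of fixed finite dimension, convergence in law implies convergence in $\rho$, defined with the maximum norm (Dudley, 2002, Theorem 11.3.3).

*2C. Connections to other proofs.* Hjort (1991) treats the two processes separately. For the posterior he bounds a mixed fourth moment of the Dirichlet distribution, and obtains tightness by adapting the proof of Theorem 15.6 in Billingsley (1968). For the BB he appeals to a triangular version of Donsker's theorem. Hjort and Petrone (2007, Proposition 3) also proceed through finite-dimensional convergence and tightness. Posterior limits for a fixed prior were obtained by Lo (1983, 1987).

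James (2008, Theorem 4.2) handles a growing concentration parameter, over more general index classes, using central limit theorems for random processes. Hu and Zhang (2020) treat general stick-breaking priors. The reduction in 2A is standard, and appears for continuous base measures in Al Labadi and Zarepour (2011). The short tightness argument in that preprint checks the moment condition before centring and scaling, so it does not supply the bound needed here.

Another familiar route writes $Q_k$ as a normalised gamma process. It then quotes an invariance principle for that process, and Donsker's theorem for $Q_k^*$. This leaves the control of the paths inside two functional limit theorems. The lemma below does that work directly, once, for both processes.

The ideas behind the lemma are not new. Its martingale is the one used for sampling without replacement by Serfling (1974), and its empirical process version is classical (Shorack and Wellner, 1986). The principle that finite-dimensional convergence of uniformly integrable martingales can force functional convergence is due to Loynes (1976) and Aldous (1989). More general limit theory for exchangeable increments is in Billingsley (1968, Section 24) and Kallenberg (1973). None of these results is assumed. What is offered here is a direct form of the argument that proves all of Hjort's theorem.

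**3. Large-sample justification: One argument for both processes.** Throughout this section $k$ tends to infinity through real values.

*3A. Finitely many cells.* Divide $(0,1]$ into $N$ cells of equal length. The increments of $W_0$ over these cells are centred normal with covariances $\delta_{jl}/N-1/N^2$. They can be written $\eta_j-\bar\eta$, where $\eta_1,\ldots,\eta_N$ are independent centred normals with variance $1/N$ and the bar denotes an average. We claim that $Z_k$, and likewise $Z_k^*$, has the following properties.

(a) For every $N$, its $N$ cell increments are exchangeable.

(b) For every $N$, these increments converge jointly in law to those of $W_0$.

(c) Its second moment at each point is at most $1$.

The cell masses of $Q_k$ have a symmetric Dirichlet distribution, which gives (a). Represent them as $\gamma_j/S$, where the $\gamma_j$ are independent ${\rm Gamma}(k/N,1)$ variables with sum $S$. The increments of $Z_k$ are then

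$$\frac{\{k(k+1)\}^{1/2}}{S}\,(\xi_j-\bar\xi),\qquad\text{where }\ \xi_j=\frac{\gamma_j-k/N}{\sqrt k}.$$

The $\xi_j$ are independent, with characteristic function $(1-is/\sqrt k)^{-k/N}e^{-is\sqrt k/N}\to e^{-s^2/(2N)}$. In particular $S/k\to1$ in probability, and (b) follows. The variance of the Beta distribution gives ${\rm E}\,Z_k(u)^2=u(1-u)$, and hence (c).

The increment vector of $Z_k^*$ is $k^{-1/2}(V_1+\cdots+V_m+\beta V_{m+1})$, where $V_i$ has coordinates $I\{U_i\in\text{cell }j\}-1/N$. The $V_i$ are i.i.d. with exchangeable coordinates, which gives (a). They are bounded and centred, with covariances $\delta_{jl}/N-1/N^2$, and $m/k\to1$. So (b) is the central limit theorem. Finally ${\rm E}\,Z^*_k(u)^2=u(1-u)(m+\beta^2)/k\le1$.

*3B. The unit interval.* Nothing more about the two processes is needed.

**Lemma.** *Let $Z_k$ be any processes in $D[0,1]$ that vanish at $0$ and $1$ and satisfy (a), (b), (c). Then $\rho(Z_k,W_0)\to0$.*

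**Proof:** Fix $\varepsilon>0$ and $N\ge2$, and put $h=1/N$. For a path $x$, define the step function $x^N(u)=x(\lfloor Nu\rfloor/N)$.

Consider the increments of $Z_k$ over a finer division, into $L=2^rN$ equal cells. Given the first $j$ of them, the other $L-j$ have sum $-Z_k(j/L)$, and by (a) they have equal conditional means. The conditional mean of $Z_k((j+1)/L)$ is therefore $Z_k(j/L)\,(L-j-1)/(L-j)$. In other words,

$$M_j=\frac{Z_k(j/L)}{1-j/L},\qquad 0\le j<L,$$

is a martingale. Since $|Z_k(j/L)|\le|M_j|$, Doob's inequality for the submartingale $(|M_j|-\varepsilon)_+$ gives

$$\Pr\Bigl\{\max_{j\le L/N}|Z_k(j/L)|>2\varepsilon\Bigr\}\le\frac1\varepsilon\,{\rm E}\Bigl(\frac{|Z_k(h)|}{1-h}-\varepsilon\Bigr)_+.$$

By (a), the same bound holds in each of the $N$ large cells, for the displacement of $Z_k$ from its value at the left endpoint. Add these bounds, let $r\to\infty$, and use right continuity to get

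$$\Pr\{\|Z_k-Z_k^N\|>2\varepsilon\}\le\frac N\varepsilon\,{\rm E}\Bigl(\frac{|Z_k(h)|}{1-h}-\varepsilon\Bigr)_+.\tag{3.1}$$

Now let $k\to\infty$. By (b) and (c), the expectation in (3.1) tends to ${\rm E}(|Y|-\varepsilon)_+$, where $Y=W_0(h)/(1-h)$ is centred normal with variance $1/(N-1)$. This limit is at most ${\rm E}\,Y^4/\varepsilon^3=3/\{\varepsilon^3(N-1)^2\}$.

The step functions can be identified with their vectors of grid values, so (b) also gives $\rho(Z_k^N,W_0^N)\to0$. The triangle inequality along $Z_k,\ Z_k^N,\ W_0^N,\ W_0$, together with (2.3), now yields

$$\limsup_{k\to\infty}\rho(Z_k,W_0)\le2\varepsilon+\frac{3N}{\varepsilon^4(N-1)^2}+{\rm E}\min(1,\|W_0^N-W_0\|).$$

The last two terms vanish as $N\to\infty$, since $W_0$ has continuous paths. Then let $\varepsilon\to0$. ∎

*3C. The real line.* We can now prove Hjort's theorem. No continuity is required of $F_0$, $F_{\rm true}$ or $F_\infty$, and there is no bound on the growth of $a$.

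**Theorem.** *Let $a=a_n\ge0$. Take any data sequence in $\Omega_0$ along which $F_{n,B}$ converges, pointwise or only weakly, to some $F_\infty$. Then, in $D[-\infty,\infty]$,*

$$\mathcal L\bigl[(n+a+1)^{1/2}(F-F_{n,B})\mid{\rm data}\bigr]\to\mathcal L\,[W_0\circ F_\infty],\tag{3.2}$$

$$\mathcal L\bigl[(n+a)^{1/2}(F^*_{BB}-F_{n,B})\mid{\rm data}\bigr]\to\mathcal L\,[W_0\circ F_\infty].\tag{3.3}$$

*If $a/n\to0$, this applies throughout $\Omega_0$, with $F_\infty=F_{\rm true}$.*

**Proof:** First, the convergence of $F_{n,B}$ is necessarily uniform. Every subsequence has a further subsequence along which $a/(n+a)$ tends to some $p$. Along it, (1.1) shows that $F_{n,B}\to pF_0+(1-p)F_{\rm true}$ uniformly, and this limit must be $F_\infty$. Hence $\|F_{n,B}-F_\infty\|\to0$. When $a/n\to0$ the same computation applies to the whole sequence with $p=0$, which proves the last assertion.

By the triangle inequality and (2.3),

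$$\rho(Z_k\circ F_{n,B},\,W_0\circ F_\infty)\le\rho(Z_k,W_0)+{\rm E}\min(1,\|W_0\circ F_{n,B}-W_0\circ F_\infty\|).$$

The first term tends to zero by 3A and the lemma, since $k\ge n$. The second tends to zero by uniform continuity of the paths of $W_0$ and bounded convergence. In view of (2.2) this proves (3.2). The same inequality with $Z_k^*$ in place of $Z_k$ proves (3.3). ∎

**4. Supplementing remarks.** Two further conclusions need no extra work.

*4A. Agreement without a limit.* By (2.2) and (2.3), the $\rho$-distance between the conditional laws of the two processes (1.3) is at most

$$\rho(Z_k,W_0)+\rho(Z_k^*,W_0).$$

This bound depends only on $n+a$ and tends to zero. The BB thus approximates the posterior uniformly over all data sets and prior guesses, whether or not $F_{n,B}$ converges.

*4B. The other three approaches.* Hjort (1991) compares the posterior and the BB with the bootstraps of Rubin (1981) and Efron (1979), and with classical large-sample inference. Setting $a=0$ in (3.2) gives the limit for Rubin's bootstrap. Setting $a=0$ in (3.3) gives the limit of Bickel and Freedman (1981) for Efron's. Finally, $Z_n^*\circ F_{\rm true}$ has the law of $\sqrt n(F_n-F_{\rm true})$, so the lemma and (2.3) give Donsker's theorem for the empirical process. All five process limits therefore follow from the one lemma.

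## References

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large concentration parameter. arXiv:1109.5261.

Aldous, D. (1989). Stopping times and tightness II. *Annals of Probability* **17**, 586–595.

Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* **9**, 1196–1217.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Dudley, R.M. (2002). *Real Analysis and Probability.* Cambridge University Press.

Efron, B. (1979). Bootstrap methods: Another look at the jackknife. *Annals of Statistics* **7**, 1–26.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* **1**, 209–230.

Hjort, N.L. (1991). Bayesian and empirical Bayesian bootstrapping. Posted in 2026 as arXiv:2605.11677.

Hjort, N.L. and Petrone, S. (2007). Nonparametric quantile inference using Dirichlet processes. In *Advances in Statistical Modeling and Inference*, World Scientific. arXiv:2608.08355.

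Hu, Y. and Zhang, J. (2020). Functional central limit theorems for stick-breaking priors. arXiv:2011.10138.

James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* **3**, 187–199.

Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **27**, 23–36.

Lo, A.Y. (1983). Weak convergence for Dirichlet processes. *Sankhyā Series A* **45**, 105–111.

Lo, A.Y. (1987). A large sample study of the Bayesian bootstrap. *Annals of Statistics* **15**, 360–375.

Loynes, R.M. (1976). A criterion for tightness for a sequence of martingales. *Annals of Probability* **4**, 859–862.

Rubin, D.B. (1981). The Bayesian bootstrap. *Annals of Statistics* **9**, 130–134.

Serfling, R.J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* **2**, 39–48.

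Shorack, G.R. and Wellner, J.A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.
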